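# ExactRP: Reproducing a Shared Gaussian Projection on $q$ Inputs at Optimal Cost up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

In FedRP, the clients of a federated system multiply their $n$-dimensional models by one secret Gaussian $m\times n$ matrix. Each product takes $mn$ operations, and the privacy analysis uses the exact law of the result. We determine how far this cost can be lowered without changing that law. Call a random matrix *$q$-wise Gaussian* if its products with any $q$ vectors have exactly the same joint law as for a dense Gaussian matrix. For all $m\le n$ and all $q$, we prove that such a matrix needs linear circuits of size at least $n\min\{q,m\}$, and we construct one of size $O(n\min\{q,m\}\log^{C}(2m))$. The exponent $C$ is absolute, so the bounds match up to logarithmic factors even when $q$ is a power of $m$. The law stays exact when the $q$ products are chosen adaptively or involve the transpose. The results assume exact real arithmetic, and our sampler uses public matrices that a one-time randomized setup finds with high probability. Since $C$ is large, the improvement is asymptotic.

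## 1. Introduction

Federated learning lets several institutions train a common model while their data stay local. The messages they exchange are long and may reveal those data. FedRP (Najafi et al., 2025) addresses both problems with a random projection. In each round, $K$ clients share a fresh Gaussian matrix $A\in\mathbb R^{m\times n}$ that the server does not know, and client $i$ sends $A\mathbf w_i$. Its authors prove that close projections certify close models, and that a single release is differentially private under sensitivity and norm assumptions.

The price is computation. Najafi et al. report that hardware limited their projection dimensions, and they suggest fast Johnson–Lindenstrauss (JL) transforms or structured matrices as a remedy. However, a JL guarantee controls only lengths, whereas their privacy proof compares Gaussian densities. Moreover, all $K$ clients use the same matrix, and they use it again during local training. A faithful replacement must therefore reproduce many products jointly.

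This paper finds the cost of reproducing $q$ products, for every $q$. The main difficulty is to make this cost linear in $q$. An exact replacement in dimension $d$ must get rare events right: for each $r\le q$, events that involve $r$ directions and have probability $e^{-\Theta(dr)}$. Our construction, ExactRP, treats every rank $r$ at its own scale and loses only logarithmic factors.

We work in exact real arithmetic and assume that the clients share true randomness. Our contributions are as follows.

1. For all $m\le n$ and all $q$, we construct a $q$-wise Gaussian matrix that is applied in $O(n\min\{q,m\}\log^{88}(2m))$ operations. Given suitable public matrices, it is sampled in the same expected time.
2. We prove a lower bound of $n\min\{q,m\}$ for linear circuits. Transforms with a single layer of independent Gaussian multipliers need $mn$ of them, even for $q=1$.
3. We show that exactness survives $q$ adaptive products with $A$ and $A^\top$. Thus both guarantees of FedRP hold unchanged at cost $n\log^{O(1)}(2m)$. The optimal cost of reproducing the joint law of $K$ messages is $n\min\{K,m\}$, up to logarithmic factors.

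## 2. Related Work

Fast JL transforms approximately preserve lengths in nearly linear time (Ailon and Chazelle, 2009; Krahmer and Ward, 2011; Jain et al., 2022). Blocki et al. (2012) showed that a secret dense Gaussian projection can be private, and Upadhyay (2014) studied faster variants. Recently, Lev et al. (2026) combined a fast sketch, a small Gaussian sketch and additive noise. Their privacy bound matches that of the Gaussian sketch up to a constant factor in favorable regimes. These transforms do not reproduce the Gaussian law.

The closest work imitates that law, or the Haar law, directly. Kac's walk brings one vector close to uniform in total variation after $O(n\log n)$ steps (Pillai and Smith, 2017). Pillai et al. (2026) prove approximate mixing statements for short Kac walks on the rotation group. Vaikuntanathan and Zamir (2026) conjecture that such walks are computationally indistinguishable from Haar matrices. Householder Dice (Lu, 2021) simulates $q$ products exactly at cost $O(nq)$ each. However, it builds the matrix from the earlier inputs, which in our setting belong to other clients.

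Exact uniformity is better understood on finite sets. Druk and Ishai (2014) use linear-time maps over finite fields whose output on any one nonzero input is uniform. Alon and Lovett (2013) correct almost $k$-wise independent permutations to exact ones. Our correction step has the same aim, but it must handle infinitely many constraints and keep the circuit small.

We borrow several ideas. Maurey's empirical method and the split into large and small coefficients are standard in compressed sensing (Rudelson and Vershynin, 2008; Krahmer and Ward, 2011). Lemma A.1 is a Euclidean analogue of a subspace design (Guruswami and Kopparty, 2016). Bounding an invariant polynomial at a shorter vector with the same invariants follows Kempf and Ness (1979). ExactRP differs from the cited constructions in being exact, independent of the inputs, and nearly optimal for every $q$.

## 3. Methodology

### 3.1. Exactness and Cost

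**Definition 1 ($q$-wise Gaussian).** A random $A\in\mathbb R^{m\times n}$ is *$q$-wise Gaussian* if $AW$ and $GW$ have the same law for every $W\in\mathbb R^{n\times q}$. Here $G$ has independent $\mathcal N(0,1/m)$ entries.

**Definition 2 ($q$-wise Haar).** A random $R\in O(d)$ is *$q$-wise Haar* if $RW$ and $OW$ have the same law for every $W\in\mathbb R^{d\times q}$. Here $O$ is Haar distributed.

**Definition 3 (Cost).** A linear circuit is an acyclic graph with a real coefficient on each edge, in which every non-input node computes the weighted sum of its predecessors. The *cost* of a matrix is the least number of edges of a circuit that multiplies by it.

For sampling time, we charge one unit for each real arithmetic operation, comparison, rounding, elementary function, and uniform or normal draw. An *$r$-frame* is a real matrix with $r$ orthonormal columns.

### 3.2. ExactRP

We first build a $q$-wise Haar matrix in dimension $d\ge2$, where $d$ and $q$ are powers of two. Let $\Lambda$ be the least power of two with $\Lambda\ge C_0\log_2d$, for a large absolute constant $C_0$. If $d<q\Lambda^9$, a dense Haar matrix is cheap enough. Otherwise, set
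$$
b=q\Lambda^4,\qquad k=d/b\ge\Lambda^5,\qquad T=\Lambda^7,\qquad \eta=\Lambda^{-8},
$$
and divide the coordinates into $k$ blocks of size $b$. There are four components.

**1. Public bases.** Let $H$ be the normalized $k\times k$ Walsh–Hadamard matrix. Each of $F_1,\dots,F_T$ is a product of $\log_2d$ independent factors $(H\otimes I_b)\operatorname{diag}(O_1,\dots,O_k)$, with independent Haar $O_j\in SO(b)$. These matrices are drawn once and then fixed.

**2. Small rotations.** Let $J_t$ be block diagonal, with independent blocks $\begin{pmatrix}0&-O^\top\\ O&0\end{pmatrix}$, where $O$ is Haar in $O(b/2)$. With independent $J_1,\dots,J_T$, put
$$
C_t=\sqrt{1-\eta^2}\,I+\eta J_t,\qquad S=(F_T^\top C_TF_T)\cdots(F_1^\top C_1F_1).
$$

**3. Butterfly.** The matrix $B$ has $\log_2k$ levels. Level $l$ applies an independent Haar element of $O(2b)$, called a gate, to each pair of blocks whose indices differ only in bit $l$.

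**4. Correction.** Let $R$ be a product of $\Lambda^{75}$ independent copies of $BS$. Given $R$ and an integer $L$, Appendix A.5 draws a matrix $Q$ of cost $O(dq)$. Its law cancels the remaining error of $R$ on a band of polynomials indexed by $L$.

> **Algorithm 1: ExactRP**
>
> **Require:** $m\le n$; $q$ rounded up to a power of two; $d$ the least power of two with $d\ge\max\{m,2\}$; public $F_1,\dots,F_T$.
>
> **Projection:**
> 1. For $j=1,\dots,\lceil n/d\rceil$, draw $R_j,R_j'$ by independent calls to Rotation.
> 2. Draw a bidiagonal $\Sigma_j$ with independent diagonal entries $\chi_d,\dots,\chi_1$ and subdiagonal entries $\chi_{d-1},\dots,\chi_1$.
> 3. Return the first $m$ rows and $n$ columns of $m^{-1/2}[R_1\Sigma_1R_1',\ R_2\Sigma_2R_2',\ \dots]$, in factored form.
>
> **Rotation:**
> 1. If $d<q\Lambda^9$, return a Haar matrix.
> 2. For $L=1,2,4,\dots,dq$, independently draw $R$ and its correction $Q$.
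> 3. Return the product of the matrices $RQ$.

**Theorem 3.1 (Exactness at cost linear in $q$).** *For all $1\le m\le n$ and $q\ge1$, there is a $q$-wise Gaussian $A\in\mathbb R^{m\times n}$ such that $A$ and $A^\top$ always have cost*
$$
O\big(n\min\{q,m\}\log^{88}(2m)\big),
$$
*with an absolute implied constant. Given valid public matrices, Algorithm 1 samples $A$ within the same expected time. The randomized setup runs within this time and produces valid public matrices with probability at least $1-m^{-10}$.*

The proof is in Appendix A. "Valid" means satisfying Lemma A.1, which the setup does not check. Once valid matrices are fixed, the law has no error, however many rounds reuse them.

The public bases ensure that every $r$-frame has large total block rank in at least one basis. The small rotations turn this deterministic fact into a failure probability that is exponentially small in $dr/\Lambda^{O(1)}$. The butterfly then gives many individual blocks nearly full rank, without losing a factor $q/r$ in the exponent. The remaining error is small enough to cancel by reweighting.

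### 3.3. Exactness Implies Cost Linear in $q$: A Matching Lower Bound

**Theorem 3.2 (Lower bounds).** *Let $m\le n$, and let $A\in\mathbb R^{m\times n}$ be $q$-wise Gaussian.*

*(a) Almost surely, $A$ has cost at least $n\min\{q,m\}$.*

*(b) Suppose that $A=P\operatorname{diag}(g_1,\dots,g_N)P'$, where the $g_j$ are independent standard normals, independent of the possibly random pair $(P,P')$. Then $N\ge mn$.*

See Appendix B for the proof. By (a), Theorem 3.1 is optimal up to its logarithmic factor for every $q$. Part (b) covers a sparse Gaussian matrix preceded by a randomized Hadamard transform, and a Gaussian diagonal between two such transforms. If designs of this kind are exact, they save nothing.

### 3.4. Privacy Analysis

FedRP multiplies $A$ by vectors that depend on earlier products. Exactness covers this use as well.

**Theorem 3.3 (Adaptive products).** *Let $A$ be $q$-wise Gaussian. Consider a measurable, possibly randomized procedure that accesses $A$ only through at most $q$ adaptively chosen products $A\mathbf w$ or $A^\top\mathbf u$. Its transcript has the same law as with the dense matrix $G$.*

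See Appendix C for the proof. Now replace the matrix of each FedRP round by an independent $q$-wise Gaussian matrix.

- **$q=1$.** The alignment and privacy theorems of Najafi et al. use only the law of one product. Both hold under the same assumptions and with the same constants.
- **$q=K$.** Given the models, the $K$ messages of a round have their original joint law. Conversely, requiring this for all models is Definition 1, so it forces cost $n\min\{K,m\}$.
- **$q=K(2J+2)$.** Suppose that each local update consists of $J$ gradient steps. A client uses each matrix once for its message, twice per step, and once for its dual update. Replacing the matrices one at a time shows that the entire run keeps its law.

These statements transfer the guarantees of the dense protocol and add none. In particular, the server still sees whether two clients have equal models.

## 4. Cost Comparison

We report no experiments. Table 1 compares proved guarantees.

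**Table 1.** Cost of one product, for $q\le m\le n$.

| Method | Cost | Guarantee | Independent of inputs |
|---|---|---|---|
| Dense matrix (FedRP) | $mn$ | exact | yes |
| Fast JL | $n\log^{O(1)}n$ | approximate lengths | yes |
| Kac's walk | $O(n\log n)$ | approximate law of one product | yes |
| Householder Dice | $O(nq)$ | exact for $q$ products | no |
| ExactRP | $nq\log^{O(1)}(2m)$ | exact for $q$ products | yes |
| Lower bound | $nq$ | exact for $q$ products | yes |

In particular, the joint law of $K$ messages can be reproduced at cost $n\,m^{o(1)}$ if and only if $K=m^{o(1)}$. For $K=m^\gamma$ with $0\le\gamma\le1$, the optimal cost is $n\,m^{\gamma+o(1)}$.

## 5. Conclusion

We have determined, up to logarithmic factors, how far the projection in FedRP can be accelerated without changing the law of $q$ products. The cost can fall from $mn$ to about $n\min\{q,m\}$, and no further.

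Three limitations remain. First, the exponent $88$ is not optimized, and the construction gives no saving at practical sizes. Second, we have no efficient test for the validity of the public matrices. Third, we do not analyze finite precision or pseudorandom seeds. We leave open whether cost $O(n(q+\log m))$ is attainable.

## Appendix A. Proof of Theorem 3.1 (Exactness at Cost Linear in $q$)

Until the last subsection, assume $d\ge q\Lambda^9$ and $1\le r\le q$. Inequalities that require $\Lambda$ to be large hold by the choice of $C_0$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm.

For $Y\in\mathbb R^{d\times r}$, let $Y_j$ be its $j$th block of rows, and pool the singular values of $Y_1,\dots,Y_k$. Let $\operatorname{head}_\rho(Y)$ be the Euclidean norm of the $\rho$ largest, and $\operatorname{tail}_\rho(Y)$ that of the rest. Put
$$
\mathcal S_\rho=\Big\{Z:\sum_j\operatorname{rank}Z_j\le\rho\Big\},\qquad \mathcal B_\rho=\{Z\in\mathcal S_\rho:\|Z\|\le1\}.
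$$
By the Eckart–Young theorem, $\operatorname{tail}_\rho(Y)$ is the distance from $Y$ to $\mathcal S_\rho$, and $\operatorname{head}_\rho(Y)=\max_{Z\in\mathcal B_\rho}\langle Y,Z\rangle$.

We use two net bounds, for $0<\tau\le1$.

- The $t$-frames in $\mathbb R^{2q}$ contain a $\tau$-net in operator norm of size at most $(3/\tau)^{2qt}$. This is the usual volume bound.
- For $1\le\rho\le kq$, the set $\mathcal B_\rho$ contains a $\tau$-net of size at most $(d/\tau)^{3b\rho}$. Indeed, each element is a sum of $\rho$ terms $uv^\top$, each in one block, with $\|u\|,\|v\|\le1$. Rounding all $u,v$ to accuracy $\tau/(4\rho)$ gives a $\tau/2$-cover with at most $(k(12\rho/\tau)^{2b})^\rho$ centers. Move these centers into $\mathcal B_\rho$.

### A.1. Public bases that spread every rank

**Lemma A.1.** *With probability at least $1-d^{-10}$, for every $r\le q$ and every $r$-frame $Y$,*
$$
\frac1T\sum_{t=1}^T\operatorname{head}_{kr/\Lambda^3}(F_tY)\le\frac{\sqrt r}2.
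$$

*Proof.* Put $\epsilon=1/\Lambda$ and fix $r$. Start with $F_t=I$ and $\rho=0$. In each stage, replace $F_t$ by $F_t'=P_tF_t$, where $P_t$ is a fresh factor $(H\otimes I_b)\operatorname{diag}(O_j)$. Also replace $\rho$ by $\rho'=\min\{2\rho+1,kr/\Lambda^3\}$. We show that the supremum over $Y$ of the average head grows by at most $7\epsilon\sqrt r$, except with probability $e^{-b}$.

*One frame.* We use the following inequality (Meckes, 2019, Theorem 5.17). If $\varphi$ is $a$-Lipschitz on $SO(b)^k$ in Frobenius norm, then under Haar measure
$$
\Pr[\varphi\ge\mathbb E\varphi+y]\le e^{-(b-2)y^2/(24a^2)}.\tag{1}
$$
Fix a frame $X$, and obtain $X'$ by deleting its $\rho$ largest block singular values. Then
$$
\|X-X'\|=\operatorname{head}_\rho(X),\qquad \|X'\|_{\rm op}\le1,\qquad \|X'_j\|_{\rm op}^2\le\frac r{\rho+1}\le\frac{2r}{\rho'}.
$$
For unit $u,v$, the function $u^\top(P_tX')_iv$ is centered and $k^{-1/2}$-Lipschitz. Apply (1) over all $i$ and over $1/4$-nets for $u$ and $v$. Since $\ln k\le b$, this gives $\mathbb E\max_i\|(P_tX')_i\|_{\rm op}=O(k^{-1/2})$. Hence
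$$
\mathbb E\operatorname{head}_{\rho'}(P_tX')=O\big(\sqrt{\rho'/k}\big)\le\epsilon\sqrt r.
$$
This head is $\sqrt{2r/\rho'}$-Lipschitz, so (1) and the triangle inequality yield
$$
\Pr\big[\operatorname{head}_{\rho'}(P_tX)>\operatorname{head}_\rho(X)+2\epsilon\sqrt r\big]\le e^{-\epsilon^2b\rho'/100}.\tag{2}
$$

*All frames.* Let $\Psi(Y)=T^{-1}\sum_t\operatorname{head}_{\rho'}(F_t'Y)$, and fix an $\epsilon$-net of $\mathcal B_{\rho'}$. For any frame $Y$ there are net points $Z_t$ such that
$$
\Psi(Y)\le\langle Y,M\rangle+\epsilon\sqrt r,\qquad M=T^{-1}\sum_tF_t'^\top Z_t.
$$
An average of $\Lambda^2$ terms sampled from this sum has mean squared error at most $\epsilon^2$. Thus some such average $\hat M$ satisfies $\|M-\hat M\|\le\epsilon$. Let $\hat Y$ be a frame maximizing $\langle\cdot,\hat M\rangle$, chosen by a fixed measurable rule. Then
$$
\Psi(Y)\le\langle\hat Y,M\rangle+3\epsilon\sqrt r\le\Psi(\hat Y)+3\epsilon\sqrt r.
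$$

Label $\hat Y$ by the $\Lambda^2$ sampled indices and their net points. There are at most $(T(d\Lambda)^{3b\rho'})^{\Lambda^2}\le e^{\Lambda^3b\rho'}$ labels. For a fixed label, $\hat Y$ is independent of the factors $P_t$ whose indices are outside the label. Apply (2) to these indices, with $X=F_t\hat Y$. The probability that some label has more than $\epsilon T$ failures is at most
$$
e^{\Lambda^3b\rho'}\,2^T\,e^{-\epsilon^3Tb\rho'/100}\le e^{b\rho'(2\Lambda^3-\Lambda^4/100)}\le e^{-b}.
$$
Otherwise, the failed indices and the indices in the label contribute at most $2\epsilon\sqrt r$ to $\Psi(\hat Y)$. The rest contribute at most the old supremum plus $2\epsilon\sqrt r$. This proves the claim.

After $\log_2d$ stages we have $\rho=kr/\Lambda^3$, and $7\epsilon\log_2d\le1/2$. A union bound over the stages and $r$ finishes the proof. ∎

From now on, fix $F_1,\dots,F_T$ with this property.

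### A.2. Small rotations avoid low block rank

**Lemma A.2.** *For every $r$-frame $Y$, every $Y'\in\mathbb R^{d\times r}$ and $0<\tau\le\Lambda^{-17}$,*
$$
\Pr\big[\|SY-Y'\|\le\tau\sqrt r\big]\le\tau^{dr/(128\Lambda^3)}.
$$
*Consequently, for every $2q$-frame $U$ and $0<\tau\le\Lambda^{-18}$,*
$$
\Pr\big[\operatorname{tail}_{kr/\Lambda^5}(SUc)\le\tau\sqrt r\ \text{ for some $r$-frame }c\in\mathbb R^{2q\times r}\big]\le\tau^{dr/\Lambda^4}.\tag{3}
$$

*Proof.* Let $\rho=kr/\Lambda^3$. By Lemma A.1, some $t$ has $\operatorname{tail}_\rho(F_tY)\ge\sqrt{3r}/2$. Condition on all factors of $S$ except the $t$th. Each factor is within $2\eta$ of the identity in operator norm. So the frame $X$ that enters $C_t$ is within $2\eta T\sqrt r\le0.1\sqrt r$ of $F_tY$, and $\operatorname{tail}_\rho(X)^2\ge r/2$.

Let $X^+$ and $X^-$ consist of the upper and lower halves of the blocks. Then
$$
\operatorname{tail}_\rho(X)^2\le\operatorname{tail}_{\rho/2}(X^+)^2+\operatorname{tail}_{\rho/2}(X^-)^2.
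$$
By symmetry, assume that $V=\operatorname{tail}_{\rho/2}(X^+)^2\ge r/4$. The event in the lemma implies $\sum_j\|O_jX_j^+-Z_j\|^2\le\tau^2r/\eta^2$ for some fixed $Z_j$, where the $O_j$ are the Haar matrices in $J_t$.

List the nonzero singular values in this tail as $\sigma_a$, with blocks $j(a)$ and left singular vectors $u_a$. Put $\theta_a=\sigma_a^2\rho/(2r)\le1$ and $\Theta=\sum_a\theta_a\ge\rho/8$. Evaluate each block on its right singular vectors. For some fixed vectors $z_a$, the event then implies
$$
\sum_a\theta_a\xi_a^2\le y^2\Theta,\qquad \xi_a=\|O_{j(a)}u_a-z_a\|,\qquad y=2\tau/\eta.
$$

Given the earlier vectors, $O_{j(a)}u_a$ is uniform on a unit sphere of dimension at least $b/4$. A ball of radius $x<1$ meets this sphere within a cap of angular radius $\arcsin x$, which has measure at most $x^{b/4}$. Hence the conditional mean of $\xi_a^{-b/8}$ is at most $2$. By Jensen's inequality, that of $\xi_a^{-\theta_ab/8}$ is at most $2^{\theta_a}$.

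On our event, the weighted AM–GM inequality gives $\prod_a\xi_a^{\theta_a}\le y^\Theta$. By Markov's inequality, its probability is at most
$$
(2y^{b/8})^\Theta\le(4\tau/\eta)^{b\rho/64}\le\tau^{dr/(128\Lambda^3)}.
$$

For (3), round $c$ to a $\tau$-net, and round the nearest point of $\mathcal S_{kr/\Lambda^5}$ to a $\tau\sqrt r$-net of $\sqrt r\,\mathcal B_{kr/\Lambda^5}$. The number of pairs is at most
$$
(3/\tau)^{2qr}(d/\tau)^{3dr/\Lambda^5}\le\tau^{-2dr/\Lambda^4}.
$$
By the first claim with radius $3\tau$, each pair contributes probability at most $\tau^{dr/(256\Lambda^3)}$. Summing proves (3). ∎

### A.3. The butterfly gives many blocks nearly full rank

For a $2q$-frame $U$ in $\mathbb R^d$, define
$$
\Gamma_r(U)=\frac1r\sum_{i=1}^k\min_c\|U_ic\|^2,
$$
where $c$ ranges over the $r$-frames in $\mathbb R^{2q}$. Unlike in (3), the frame $c$ may now differ from block to block.

**Lemma A.3.** *For every $2q$-frame $U$ and $0<x\le\Lambda^{-72}$,*
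$$
\Pr[\Gamma_r(BSU)\le x]\le x^{dr/\Lambda^8}.
$$

*Proof.* Put $\tau=x^{1/4}$, $\theta=\tau^{1/\Lambda}\le e^{-100/\Lambda}$, $s=b/\Lambda$ and $\rho=kr/\Lambda^5$. Condition on $X=SU$, and follow its blocks through the butterfly.

Factor the stacked input of a gate as a $2q$-frame times a square matrix $P$. The output is $VP$, where $V$ is a uniform $2q$-frame in $\mathbb R^{2b}$, independent of the earlier gates. Each of the two output wires carries $V'P$, where $V'$ is one half of $V$. Define the *defect* of the wire as the number of eigenvalues of $V'^\top V'$ below $\theta/2$.

*Defects are rare.* If the defect is at least $t\ge1$, some $t$-frame $c$ has $\|V'c\|^2\le\theta t/2$. Round $c$ to a net of radius $\sqrt{\theta/2}/\Lambda$. This net has at most $(18\Lambda^2/\theta)^{qt}\le\theta^{-2st/\Lambda}$ points, and the rounded frame has $\|V'c\|^2\le e^{2/\Lambda}\theta t/2$.

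For a fixed $c$, let $\beta_1,\dots,\beta_t$ be the squared column norms of $V'c$. Given the earlier columns, a column of $Vc$ is uniform on the unit sphere of a subspace of $\mathbb R^{2b}$. This subspace meets the relevant half $\mathbb R^b$ in dimension at least $b-2q$. Thus $\beta_a$ conditionally dominates a $\operatorname{Beta}(b/2-q,b/2+q)$ variable, and the conditional mean of $\beta_a^{-s}$ is at most
$$
\prod_{j=1}^s\frac{b-j}{b/2-q-j}\le(2e^{8/\Lambda})^s.
$$
The AM–GM and Markov inequalities bound the probability for this $c$ by $(e^{10/\Lambda}\theta)^{st}\le\theta^{0.9st}$. So a wire has defect at least $t$ with probability at most $\theta^{st/2}$.

The total defect $\Delta_g$ of a gate therefore satisfies $\Pr[\Delta_g\ge t]\le2\theta^{st/4}$. It follows that $\mathbb E\theta^{-s\Delta_g/8}\le1+4\theta^{s/8}\le1+d^{-2}$. There are fewer than $d^2$ gates, so their sum $\Delta$ satisfies
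$$
\Pr[\Delta\ge\rho/2]\le e\,\theta^{s\rho/16}=e\,\tau^{dr/(16\Lambda^7)}.\tag{4}
$$

*Few defects suffice.* Consider a wire and any matrix $c\in\mathbb R^{2q\times r}$. Let $\Pi$ be the orthogonal projection of $\mathbb R^r$ onto the vectors that $Pc$ maps into the span of the eigenvectors of $V'^\top V'$ with eigenvalue at least $\theta/2$. Its corank is at most the defect, and
$$
\|V'Pc\|^2\ge\|V'Pc\Pi\|^2\ge\frac\theta2\|Pc\Pi\|^2.
$$
The last squared norm is the sum of the corresponding quantities for the two input wires, with $c\Pi$ in place of $c$.

Iterate this from output block $i$ back to the inputs. Let $\Delta_{ij}$ be the sum of the defects on the unique path from input $j$ to output $i$. We obtain products of projections $\Pi_j$ with $\operatorname{rank}(I-\Pi_j)\le\Delta_{ij}$ and
$$
\|(BX)_ic\|^2\ge\frac{\theta^{\log_2k}}k\sum_j\|X_jc\,\Pi_j\|^2\ge\frac\tau k\operatorname{tail}_{\sum_j\Delta_{ij}}(Xc)^2.
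$$
Every wire lies on exactly $k$ paths, so $\sum_{i,j}\Delta_{ij}=k\Delta$. If $\Delta<\rho/2$, at least half of the outputs have $\sum_j\Delta_{ij}\le\rho$. Outside the events in (3) and (4), we conclude that $\Gamma_r(BX)\ge\tau^3/2>x$. These events have total probability at most $4\tau^{dr/(16\Lambda^7)}\le x^{dr/\Lambda^8}$. ∎

### A.4. Decay on polynomials

We use three classical facts (Kashiwara and Vergne, 1978; Goodman and Wallach, 2009). All partitions have at most $q$ parts.

**(F1)** Let $N>2q$. Under the action $f(X)\mapsto f(g^{-1}X)$ of $O(N)$, the complex polynomials on $\mathbb R^{N\times q}$ decompose into copies of pairwise inequivalent irreducible representations $V_\lambda^N$, indexed by partitions. The space $V_\lambda^N$ is spanned by the $SO(N)$-translates of
$$
f_\lambda(X)=\prod_{a=1}^q{\det}_a(Z_0^*X)^{\lambda_a-\lambda_{a+1}}.
$$
Here $\det_a$ is the leading $a\times a$ minor, and $Z_0$ has columns $(e_{2a-1}+ie_{2a})/\sqrt2$. The empty partition gives the trivial representation.

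**(F2)** For $N>2q$, the characters $\chi_\lambda^N$ are real. With Schur polynomials $s_\lambda$ in $x_1,\dots,x_q$, they satisfy
$$
\sum_\lambda\chi_\lambda^N(g)s_\lambda(x)=\frac{\prod_{a\le a'}(1-x_ax_{a'})}{\prod_a\det(I-x_ag)}.
$$

**(F3)** A polynomial in $Z\in\mathbb C^{d\times q}$ that is invariant under the block group $O(b)^k$ is a polynomial in the entries of the matrices $Z_j^\top Z_j$.

Write $V_\lambda=V_\lambda^d$, with unitary representation $\pi_\lambda$ and dimension $d_\lambda$. Define
$$
\omega(l)=\min\{l,d\}\ln(d+l),\qquad\omega(\lambda)=\sum_a\omega(\lambda_a).
$$
Elements of $V_\lambda$ are homogeneous of degree $\lambda_a$ in column $a$, so $d_\lambda\le\prod_a\binom{d+\lambda_a}{\lambda_a}\le e^{\omega(\lambda)}$. Also,
$$
\sum_{\lambda\ne\emptyset}e^{-3\omega(\lambda)}\le\Big(1+\sum_{l\ge1}(d+l)^{-3}\Big)^q-1\le1.\tag{5}
$$

**Lemma A.4.** *For every $\lambda\ne\emptyset$, we have $\|\mathbb E\pi_\lambda(R)\|_{\rm op}\le e^{-(\Lambda-1)\omega(\lambda)}$.*

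*Proof.* Let $\ell=|\lambda|$. For $f\in V_\lambda$, put
$$
\|f\|_\infty=\max\{|f(Z)|:Z\in\mathbb C^{d\times q},\ Z^\top Z=0,\ \|Z\|=1\}.
$$
Let $\kappa$ be the largest Hilbert norm of these evaluation functionals. It is positive because $f_\lambda(Z_0)=1$. Schur orthogonality, applied on the orbit of a maximizing $Z$, gives the lower bound in
$$
\kappa d_\lambda^{-1/2}\|f\|\le\|f\|_\infty\le\kappa\|f\|.\tag{6}
$$

*Where the maximum is attained.* By (F1), $f(Z\mathsf t)=f(Z)\prod_a\mathsf t_{aa}^{\lambda_a}$ for upper triangular $\mathsf t$. Gram–Schmidt orthogonalization and the AM–GM inequality show that the maximum is attained at a point
$$
Z=(X+iY)D/\sqrt2,\qquad D=\operatorname{diag}\big(\sqrt{\lambda_a/\ell}\big),\tag{7}
$$
where $U=[X,Y]$ is a real $2q$-frame.

*Block averages are small.* Let $\bar f$ be the average of $f$ over $O(b)^k$, and take $Z$ as in (7). Takagi's factorization gives unitary $\Phi_j$ such that $\Sigma_j=\Phi_j^\top Z_j^\top Z_j\Phi_j$ is diagonal and nonnegative. Let $Z_j^\circ$ be $\Sigma_j^{1/2}\Phi_j^{-1}$, padded with zero rows. Then $Z_j^{\circ\top}Z_j^\circ=Z_j^\top Z_j$ for all $j$, and so $Z^{\circ\top}Z^\circ=0$. By (F3),
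$$
|\bar f(Z)|=|\bar f(Z^\circ)|\le\|f\|_\infty\|Z^\circ\|^\ell.
$$
Furthermore,
$$
\|Z_j\|^2-\|Z_j^\circ\|^2=2\|\operatorname{Im}(Z_j\Phi_j)\|^2=\|U_jN_j\|^2,\qquad N_j=\begin{pmatrix}\operatorname{Im}D\Phi_j\\ \operatorname{Re}D\Phi_j\end{pmatrix}.
$$
We have $N_j^\top N_j=\operatorname{Re}(\Phi_j^*D^2\Phi_j)\succeq\frac12\Phi_j^*D^2\Phi_j$. Hence $N_jN_j^\top\succeq\frac{\lambda_r}{2\ell}cc^\top$ for some $r$-frame $c$. Summing over $j$ gives $\|Z^\circ\|^2\le1-r\lambda_r\Gamma_r(U)/(2\ell)$, and therefore
$$
|\bar f(Z)|\le\|f\|_\infty\,e^{-r\lambda_r\Gamma_r(U)/4}.\tag{8}
$$

*One layer.* Let $\mathcal Tf(Z)=\mathbb Ef(BSZ)$. The law of $B$ is left invariant under $O(b)^k$, so $\mathcal Tf(Z)=\mathbb E\bar f(BSZ)$. Put $x_0=\Lambda^{-72}$ and $u=d/\Lambda^8\ge\Lambda$, and take $r$ with $l=\lambda_r\ge1$. Apply (8) and Lemma A.3 at a point (7) that maximizes $|\mathcal Tf|$. For every $0<x\le x_0$,
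$$
\frac{\|\mathcal Tf\|_\infty}{\|f\|_\infty}\le e^{-rlx/4}+x^{ru}\le\big(e^{-lx/4}+x^u\big)^r.
$$
We claim that the last base is at most $e^{-\omega(l)/\Lambda^{73}}$ for a suitable $x$.

- If $l\le d^{20}$, take $x=x_0$ and put $y=\min\{l,d\}x_0/4\le u$. Since $e^{-y/2}-e^{-y}\ge x_0e^{-u}/8\ge x_0^u$, the base is at most $e^{-y/2}$. Now use $\omega(l)\le21\min\{l,d\}\ln d$.
- If $l>d^{20}$, take $x=l^{-1/2}\le x_0$. The base is at most $2l^{-u/2}\le l^{-u/4}$. Now use $\omega(l)\le2d\ln l$.

Finally, $\omega(\lambda)\le(1+\ln q)\max_r r\,\omega(\lambda_r)$. Choosing the best $r$ shows that $\mathcal T$ contracts $\|\cdot\|_\infty$ by the factor $e^{-\omega(\lambda)/\Lambda^{74}}$. Its $\Lambda^{75}$th power is the adjoint of $\mathbb E\pi_\lambda(R)$, so (6) completes the proof. ∎

### A.5. Cancelling the remaining error

Let $\mathsf H=O(d-q)$ be the stabilizer of the first $q$ coordinate vectors. Let $E_\mu$ be the orthogonal projection of $V_\mu$ onto its $\mathsf H$-fixed vectors, and put $e_\mu=\operatorname{rank}E_\mu$. Every real $X$ can be rotated into the first $q$ rows, where evaluation is $\mathsf H$-invariant. Hence $e_\mu\ge1$. Write $|\mu|_d=\sum_a\min\{\mu_a,d\}$.

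The next lemma expresses the average over $\mathsf H$ as a signed average of cheap matrices. Let $g_0$ be Haar in $O(2q+1)$. Let $g\in\mathsf H$ act as $g_0$ on an independent uniform $(2q+1)$-frame in the last $d-q$ coordinates, and as the identity on its orthogonal complement.

**Lemma A.5.** *For every integer $L\ge1$ there is a real function $p_L$ with $|p_L|\le d^{3L}$ such that $\mathbb E[p_L(g_0)\pi_\mu(g)]=E_\mu$ whenever $|\mu|_d\le L$.*

*Proof.* For $N\ge N'>2q$ and $h\in O(N')$, (F2) gives
$$
\sum_\nu\chi_\nu^N(h\oplus I)s_\nu(x)=\prod_a(1-x_a)^{-(N-N')}\sum_\nu\chi_\nu^{N'}(h)s_\nu(x).\tag{9}
$$
By Pieri's rule, the restriction of $V_\mu^N$ to $O(N')$ therefore contains only $V_\nu^{N'}$ with $\nu\subseteq\mu$.

Take $N=d-q$ and $N'=2q+1$. Expand $\prod_a(1-x_a)^{N-N'}=\sum_\nu c_\nu s_\nu(x)$. By the dual Cauchy identity, $c_\nu$ has sign $(-1)^{|\nu|}$ and vanishes if $\nu_1>N-N'$. Evaluating each homogeneous part at $x=(-1,\dots,-1)$ gives $\sum_{|\nu|=j}|c_\nu|\le(dq)^j$.

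Put $p=\sum_\nu c_\nu\chi_\nu^{N'}$, and let $p_L$ be the part with $|\nu|\le L$. Since $|\chi_\nu^{N'}|\le(N')^{|\nu|}$, we have $|p_L|\le(1+dqN')^L\le d^{3L}$.

Multiply (9) by $p(h)$ and integrate over $h$. By orthogonality of characters, the right side becomes $1$. Thus
$$
\mathbb E[p(g_0)\chi_\nu^N(g)]=\mathbf 1_{\nu=\emptyset}.
$$
If $|\nu|_d\le L$, the same holds with $p_L$, because every $\nu'\subseteq\nu$ with $c_{\nu'}\ne0$ has $|\nu'|\le|\nu|_d$.

The operator $\mathbb E[p_L(g_0)\pi_\mu(g)]$ commutes with $\mathsf H$ and preserves each $\mathsf H$-irreducible summand $V_\nu^N$ of $V_\mu$. It is therefore scalar on that summand. Since $\nu\subseteq\mu$, the last display shows that the scalar is $\mathbf 1_{\nu=\emptyset}$. ∎

Let $\sigma_1,\sigma_2$ be independent products of $q$ Householder reflections, each sending the first $q$ coordinate vectors to a uniform frame. We call the law of $(\sigma_1,\sigma_2,g_0,g)$, with $(g_0,g)$ independent of the reflections, the *proposal*. Put
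$$
Q=\sigma_1g\sigma_2^{-1},\qquad\Pi_\mu=\pi_\mu(\sigma_1)E_\mu\pi_\mu(\sigma_2)^{-1}.
$$
The matrix $Q$ has cost $O(dq)$. Since $E_\mu$ absorbs elements of $\mathsf H$, we may treat $\sigma_1,\sigma_2$ as Haar when averaging functions of the $\Pi_\mu$. Schur orthogonality in each of them gives, for any operator $M$ on $V_\lambda$,
$$
\mathbb E\big[\operatorname{tr}(M\Pi_\lambda^*)\,\Pi_\mu\big]=\begin{cases}e_\lambda d_\lambda^{-2}M,&\mu=\lambda,\\0,&\mu\ne\lambda.\end{cases}\tag{10}
$$

Define *band $L$* as the set of partitions with $L/2<|\lambda|_d\le L$. Draw $R$ and an independent proposal $Q'$. For $\lambda$ in the band, set
$$
M_\lambda=\pi_\lambda(R)^{-1}\,\big(\mathbb E\pi_\lambda(R)\big)\,\pi_\lambda(Q'),\qquad
h_\lambda=-\frac{d_\lambda^2}{e_\lambda}\,p_L(g_0)\operatorname{tr}(M_\lambda\Pi_\lambda^*).
$$
The trace is real, being an average of values of $\chi_\lambda^d$. In the band we have $d^{3L}\le e^{6\omega(\lambda)}$, so Lemma A.4 gives
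$$
|h_\lambda|\le w_\lambda:=e^{-(\Lambda-9)\omega(\lambda)}.
$$
By (5), the sum $h=\sum_\lambda h_\lambda$ over the band converges uniformly, and $|h|\le1$. Lemma A.5 and (10) show that, under the proposal and given $(R,Q')$,
$$
\mathbb Eh=0,\qquad\mathbb E[h\,\pi_\lambda(Q)]=-M_\lambda\quad\text{for $\lambda$ in the band}.
$$
Thus $1+h$ is a probability density with respect to the proposal. **The correction $Q$ is drawn with this density.** For $\lambda$ in the band, it satisfies
$$
\mathbb E\pi_\lambda(RQ)=\mathbb E\pi_\lambda(R)\,\mathbb E\pi_\lambda(Q')-\mathbb E[\pi_\lambda(R)M_\lambda]=0.\tag{11}
$$

### A.6. Proof of Theorem 3.1

*Exactness.* Let $\mathbf R$ be the output of Rotation. If $d<q\Lambda^9$, it is Haar. Otherwise, every nonempty partition lies in one of the bands $L=1,2,4,\dots,dq$. The factors are independent, so (11) gives $\mathbb E\pi_\lambda(\mathbf R)=0$ for all $\lambda\ne\emptyset$. By (F1), $\mathbb Ef(\mathbf RW)$ equals its Haar average for every polynomial $f$ and every $W\in\mathbb R^{d\times q}$. Both laws have compact support, so they coincide. Hence $\mathbf R$ is $q$-wise Haar.

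The singular values of the bidiagonal matrix $\Sigma_j$ in Algorithm 1 have the same law as those of a standard Gaussian $d\times d$ matrix (Dumitriu and Edelman, 2002). So $O\Sigma_jO'$ is standard Gaussian for independent Haar $O,O'$. Replacing $O'$ by $R_j'$ and then $O$ by $R_j$ does not change the law of its product with any $d\times q$ matrix. Concatenating independent copies, deleting rows and columns, and scaling gives a $q$-wise Gaussian $A$.

*Cost.* A block-diagonal factor, a butterfly level, and $H\otimes I_b$ each have cost $O(db)=O(dq\Lambda^4)$. One layer $BS$ contains $O(T\Lambda)$ such factors, so it has cost $O(dq\Lambda^{12})$. There are $\Lambda^{75}$ layers in each of at most $\Lambda$ bands, for a total of $O(dq\Lambda^{88})$. In the dense case the cost is $O(d^2)=O(d\min\{q,d\}\Lambda^9)$. Multiplying by $\lceil n/d\rceil$ and using $d\le2m$ gives the stated bound. The same count applies to $A^\top$.

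*Sampling.* Haar blocks and uniform frames are sampled as products of Householder reflections, in time proportional to the cost of applying them (Stewart, 1980). Each $\chi$ variable takes constant expected time (Devroye, 1986). Together with Lemma A.1, this covers the setup and every step except the correction.

For the correction, draw a proposal. Independently, select $\lambda$ in the band with probability $w_\lambda$, and select nothing with the remaining probability. Accept the proposal with probability $(1+h_\lambda/w_\lambda)/2$ if $\lambda$ was selected, and with probability $1/2$ otherwise. The overall acceptance probability is $(1+h)/2$. So the accepted proposal has the required law, and the expected number of trials is two.

The selection can be done exactly. Draw $q$ independent integers, each equal to $l\ge1$ with probability $1/((d+l)(d+l+1))$ and to $0$ otherwise. A nonempty partition $\lambda$ appears with a known probability of at least $e^{-3\omega(\lambda)}/2\ge w_\lambda$. If it lies in the band, keep it with probability $w_\lambda$ divided by that probability.

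It remains to evaluate $h_\lambda$ when $\lambda$ is selected. This is linear algebra in spaces of dimension $e^{O(\omega(\lambda))}$:

- A basis of $V_\lambda$ is obtained by applying Lie algebra generators to $f_\lambda$. It is orthonormalized in the invariant inner product $\langle x^\alpha,x^\beta\rangle=\alpha!\,\mathbf 1_{\alpha=\beta}$. The matrix $\pi_\lambda(\cdot)$ is computed by substitution.
- The function $p_L$ is computed in the same way, since $L\ln d\le2\omega(\lambda)$.
- The operator $E_\lambda$ and the mean of each butterfly level are projections onto the fixed vectors of a product of orthogonal groups. These vectors solve linear equations given by Lie algebra generators and one reflection per factor.
- The matrix $C_t$ is the conjugate of a fixed matrix by a Haar element of $O(b/2)^k$. Its mean is obtained from the corresponding projection in $\operatorname{End}(V_\lambda)$.

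Multiplying these operators gives $\mathbb E\pi_\lambda(R)$. The number of factors is polynomial in $d\le e^{\omega(\lambda)}$. Hence the evaluation takes at most $e^{C_1\omega(\lambda)}$ operations, where $C_1$ is absolute and independent of $C_0$. By (5), its expected cost is at most $\sum_\lambda w_\lambda e^{C_1\omega(\lambda)}\le1$ once $C_0\ge C_1+12$. ∎

## Appendix B. Proof of Theorem 3.2 (Lower Bounds)

If $X\in\mathbb R^{m\times n}$ has rank at most $q$, write $X=YW^\top$ with $W\in\mathbb R^{n\times q}$. Then
$$
\langle A,X\rangle=\langle AW,Y\rangle\sim\mathcal N(0,\|X\|^2/m).\tag{12}
$$

(a) Let $r=\min\{q,m\}$. Every linear functional of the first $r$ rows of $A$ has the form (12). By the Cramér–Wold theorem, these $rn$ entries are independent Gaussians, so they have a density.

For a fixed circuit graph with fewer than $rn$ edges, the same entries are polynomials in fewer than $rn$ coefficients. Their possible values form a Lebesgue null set. There are countably many graphs, so almost surely none of them computes $A$.

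(b) Write $A=\sum_jg_j\mathbf a_j\mathbf c_j^\top$. Given $(P,P')$, the variable $\mathbf u^\top A\mathbf w$ is centered Gaussian with variance
$$
v(\mathbf u,\mathbf w)=\sum_j(\mathbf u^\top\mathbf a_j)^2(\mathbf c_j^\top\mathbf w)^2.
$$
By (12), $\mathbb Ee^{-t^2v/2}=e^{-t^2\|\mathbf u\|^2\|\mathbf w\|^2/(2m)}$ for all $t$. Uniqueness of Laplace transforms gives $v=\|\mathbf u\|^2\|\mathbf w\|^2/m$ almost surely. This holds simultaneously for all rational $\mathbf u,\mathbf w$, and hence for all $\mathbf u,\mathbf w$.

Taking $\mathbf u=\mathbf a_j$ and $\mathbf w=\mathbf c_j$ gives $\|\mathbf a_j\|^2\|\mathbf c_j\|^2\le1/m$. Summing $v$ over all pairs of coordinate vectors gives $\sum_j\|\mathbf a_j\|^2\|\mathbf c_j\|^2=n$. Therefore $N\ge mn$. ∎

## Appendix C. Proof of Theorem 3.3 (Adaptive Products)

Call two laws on $\mathbb R^{m\times n}$ *$j$-equivalent* if any $j$ fixed products, with the matrix or its transpose, have the same joint law under both. A linear functional of $q$ such products has the form (12). Hence the laws of $A$ and $G$ are $q$-equivalent.

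We prove by induction that $j$-equivalent laws give the same transcript law for every deterministic measurable procedure with $j$ products. The case $j=0$ is trivial.

For $j\ge1$, the first query is fixed, so its answer $z$ has the same law in both cases. Take regular conditional laws of the two matrices given $z$. For each list of $j-1$ rational queries, the conditional laws of the answers agree for almost every $z$. There are countably many such lists, so one null set serves for all of them.

Outside this null set, the agreement extends to all real queries, because the answers are continuous in the queries. The two conditional laws are therefore $(j-1)$-equivalent. Apply the induction hypothesis and integrate over $z$. For a randomized procedure, first condition on its random choices. ∎
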